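# APPROXIMATIONS OF DYNAMIC PROGRAMS: RELATIVE ERRORS AND BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

Whitt (1978) bounded the error in approximating a monotone contraction model of modulus $c$ by $T=(1-c)^{-1}$ times a one-step discrepancy. Here the discrepancy is split into a relative part and a remainder, and only the remainder is multiplied by $T$. Suppose that the states are arranged in levels, that a transition raises the level by zero or one, and that the approximate optimal return function takes at most $m$ values on each level. Relative discrepancies $\lambda_t$ at the levels $t=1,2,\ldots$ then contribute at most
$$140^m\,R\,\sup_t\lambda_t\,(1+m^{-1}\log\min\{t,T\})^{m-1},$$
where $R$ is the length of an interval of total payoffs used to represent the model. For every $m$, every $c$ and every nonincreasing sequence $\lambda$, this bound, capped at $R$, is attained up to a factor exponential in $m$. The contribution is also bounded, uniformly in $c$, by a multiple of the $\ell_q$ norm of $\lambda$ for each finite $q\geqslant2$. Corresponding bounds hold for extended policies. Taking $\lambda=0$, which requires no assumption on levels, recovers Whitt's theorem.

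**1. Introduction and summary.** A dynamic program that is too large to solve is commonly replaced by a smaller one, whose solution is then carried back. For the models of Denardo (1967), Theorem 3.1 of Whitt (1978) states that
$$\|f-e(\tilde f)\|\leqslant T\,K(\tilde f),\qquad T=(1-c)^{-1}.\tag{1.1}$$
Here $f$ is the optimal return function, $e(\tilde f)$ is its approximation, and $K(\tilde f)$ is the largest one-step discrepancy between the models. The factor $T$ cannot be reduced, because an error in a reward can recur at every step. An error in a transition law is different. It matters only to the extent that the return fluctuates across the transition, and a bounded return cannot fluctuate greatly at every step. How fast do errors accumulate when they are small relative to this fluctuation? We determine the order of growth for approximations of bounded width. These include nonstationary programs, with arbitrary state spaces, that are aggregated to $m$ states per stage. For fixed $m$, the factor is of order $(\log T)^{m-1}$.

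The models are described in §2. In §3 we introduce discrepancies $K_\lambda$ that refine $K$, and state bounds for return functions and policies. They rest on an inequality, proved in §4, for martingales that take few values at each time. In §5 we give matching examples and a necessary and sufficient condition for the worst-case error to vanish uniformly in $c$. Markov decision models are treated in §6, and undiscounted finite-stage programs in §7. Our constants are exponential in $m$, so the gain concerns widths that are small compared with $\log T$.

Bozkurt et al. (2024) extend (1.1) to weighted norms, and Li and Bertsekas (2025) treat general aggregation schemes; both retain a factor linear in the horizon. Van Roy (2006) improves policy bounds by choosing the aggregation weights. Theorem 6.2 of Whitt (1978) and Lobel and Parr (2024) give tight bounds for errors in total variation. For relative errors in all transition probabilities, Solan (2003) and Chatterjee (2012) replace the horizon by the total number of states; see also Zhang, Ji and Du (2022). Variance arguments, as in Mertens and Zamir (1977) and Azar, Munos and Kappen (2013), replace $T$ by $\sqrt T$. The smaller of these last two factors is the best earlier one we know of for our setting. With $T$ levels it is of order $\sqrt T$.

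The closest precedent for a logarithmic factor comes from complexity theory. Improving on Brody and Verbin (2010), Steinberger (2013) showed that a read-once branching program of fixed width $w$ and length $N$ needs a bias of order $(\log N)^{-(w-2)}$ to tell a biased coin from a fair one. Cohen, Ganor and Raz (2014) extended this to adaptively biased coins. Those programs have no cycles, read symbols from a fixed alphabet, and have a single bound on the bias. We allow arbitrary transition probabilities, cycles within levels, infinitely many levels and level-dependent errors, and our proof is different. (Our width does not count two absorbing exits, which shifts the exponent by one.) The examples in §5 adapt the alternating AND–OR construction used in that literature; see also Amano (2009).

**2. Contraction models and lotteries.** A model consists of a nonempty state space $S$, nonempty action spaces $A_s$, and a local income function $h(s,a,v)$. The argument $v$ ranges over the space $V$ of bounded real functions on $S$, with the supremum norm. A policy $\delta\in\Delta=\prod_sA_s$ has the operator $[H_\delta v](s)=h(s,\delta(s),v)$. For all $\delta$, $u$ and $v$ we assume:

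(B) $\|H_\delta v\|\leqslant C_1+C_2\|v\|$, for constants $C_1$ and $C_2$;

(M) $u\leqslant v$ implies $H_\delta u\leqslant H_\delta v$;

(C) $\|H_\delta u-H_\delta v\|\leqslant c\|u-v\|$, where $0\leqslant c<1$.

Let $v_\delta$ be the fixed point of $H_\delta$, and put $f=\sup_\delta v_\delta$ and $Fv=\sup_\delta H_\delta v$. Denardo (1967) showed that $F$ is a monotone contraction with fixed point $f$. He also showed that for each $\epsilon>0$ some policy is *$\epsilon$-optimal*, meaning $v_\delta\geqslant f-\epsilon$. Iteration gives
$$Fv\leqslant v\ \Rightarrow\ f\leqslant v,\qquad H_\delta v\geqslant v\ \Rightarrow\ v_\delta\geqslant v.\tag{2.1}$$

Tildes mark a second such model. As in Whitt (1978), there are surjections $p:S\to\tilde S$ and $p:A_s\to\tilde A_{p(s)}$, the latter with right inverses $e_s$. Functions and policies are extended by $e(\tilde v)=\tilde v\circ p$ and $e(\tilde\delta)(s)=e_s(\tilde\delta(p(s)))$. The discrepancy in (1.1) is
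$$K(\tilde v)=\sup_{s,a}|h(s,a,e(\tilde v))-\tilde h(p(s),p(a),\tilde v)|.$$

To speak of fluctuation in this generality, we bracket $h$ by expectations. Fix $\alpha<\beta$ and let $R=\beta-\alpha$. Adjoin two *exits* $\bot$ and $\top$ to $\tilde S$, and extend each $u\in\tilde V$ by $u(\bot)=\alpha$ and $u(\top)=\beta$. A *lottery* is a countably supported probability $\ell$ on $\tilde S\cup\{\bot,\top\}$ with $\ell(\tilde S)\leqslant c$. We write $\ell(u)$ for the expectation of $u$. An *envelope* consists of nonempty sets of lotteries $\Lambda^-_{sa}$ and $\Lambda^+_{sa}$, for all $s$ and $a$, such that
$$\inf_{\ell\in\Lambda^-_{sa}}\ell(u)\leqslant h(s,a,e(u))\leqslant\sup_{\ell\in\Lambda^+_{sa}}\ell(u),\qquad u\in\tilde V.\tag{2.2}$$
It is *exact at* $\tilde v$ if both inequalities are equalities for $u=\tilde v$.

In a Markov decision model one lottery serves for both sets; see §6. If $h$ is a minimum of lotteries, as in a robust model, let $\Lambda^-_{sa}$ contain all of them and let $\Lambda^+_{sa}$ contain one that attains the minimum at $\tilde v$. The existence of an envelope is never a restriction.

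LEMMA 2.1. *For each $\tilde v\in\tilde V$ there are $\alpha$, $\beta$ and an envelope that is exact at $\tilde v$.*

PROOF. Write $h_0=h(s,a,e(\tilde v))$. By (M) and (C), $h(s,a,e(u))$ lies between the infimum and the supremum of the affine functions
$$u\mapsto h_0\qquad\text{and}\qquad u\mapsto h_0+c\,(u(j)-\tilde v(j)),\quad j\in\tilde S.$$
All of them equal $h_0$ at $\tilde v$. Each is given by a lottery if $\beta=-\alpha>T(\sup_{s,a}|h_0|+\|\tilde v\|)$. ∎

From now on an envelope is fixed, together with a partition of $\tilde S$ into possibly empty *levels* $\tilde S_1,\tilde S_2,\ldots$. We require that, when $p(s)\in\tilde S_t$, the lotteries in $\Lambda^\pm_{sa}$ are supported on $\tilde S_t\cup\tilde S_{t+1}\cup\{\bot,\top\}$. A single level is always admissible. The level can also be the stage, or a counter such as age or number of units sold.

A function $\tilde v$ has *width at most $m$* if it takes at most $m$ distinct values on each level. This certainly holds if each level has at most $m$ states. We allow $m=\infty$.

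**3. Comparing two models.** Let $\lambda=(\lambda_1,\lambda_2,\ldots)$ be a bounded nonnegative sequence. Put $\rho_t=\exp\lambda_t$ and $\rho=\sup_t\rho_t$. Given $\tilde v$, a pair $(s,a)$ with $p(s)\in\tilde S_t$, and a lottery $\ell$, let
$$y=\tilde h(p(s),p(a),\tilde v),\qquad G^+=\ell((\tilde v-y)^+),\qquad G^-=\ell((y-\tilde v)^+).$$
Define $K_\lambda(\tilde v)$ as the least $k\geqslant0$ such that, for all $s$ and $a$,
$$G^+-\rho_tG^-\leqslant k\quad(\ell\in\Lambda^+_{sa}),\qquad G^--\rho_tG^+\leqslant k\quad(\ell\in\Lambda^-_{sa}).\tag{3.1}$$
These asymmetric means are the ones that define the expectiles of Newey and Powell (1987). The number $K_\lambda(\tilde v)$ is nonincreasing in $\lambda$. Since $G^+-G^-=\ell(\tilde v)-y$, an envelope that is exact at $\tilde v$ gives
$$K_\lambda(\tilde v)\leqslant K_0(\tilde v)=K(\tilde v).$$

For a single lottery, both inequalities in (3.1) hold with $k=0$ exactly when
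$$|\ell(\tilde v)-y|\leqslant\tanh(\lambda_t/2)\,\ell(|\tilde v-y|).$$
This is the sense in which $\lambda_t$ is a relative discrepancy. It involves only the function $\tilde v$, so individual transition probabilities need not be close. A sufficient condition is that $y=\tilde\ell(\tilde v)$ for a lottery $\tilde\ell$ with
$$\kappa\tilde\ell\leqslant\ell\leqslant\kappa\rho_t\tilde\ell\quad\text{for some }\kappa>0.\tag{3.2}$$
Indeed, $(\tilde v-y)^+$ and $(y-\tilde v)^+$ have the same mean under $\tilde\ell$.

For finite $m$, let
$$\Theta(m,c,\lambda)=\sup_t\lambda_t\,(1+m^{-1}\log\min\{t,T\})^{m-1}.\tag{3.3}$$
Let $\Gamma(m,\lambda)$ be the smallest of $1$ and the four numbers
$$\begin{aligned}\Gamma_1&=140^m\,\Theta(m,c,\lambda),&\qquad\Gamma_2&=18^m\inf_{2\leqslant q<\infty}q^{m-1}\|\lambda\|_q,\\ \Gamma_3&=\tfrac14m\|\lambda\|_2,&\Gamma_4&=\tfrac14(\rho T)^{1/2}\log\rho.\end{aligned}\tag{3.4}$$
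For $m=\infty$, let $\Gamma(m,\lambda)=\min\{1,\Gamma_4\}$.

THEOREM 3.1. *If $\tilde f$ has width at most $m$, then for every bounded nonnegative $\lambda$,*
$$\|f-e(\tilde f)\|\leqslant T\,K_\lambda(\tilde f)+R\,\Gamma(m,\lambda).$$

THEOREM 3.2. *If $\tilde\delta\in\tilde\Delta$ and $\tilde v_{\tilde\delta}$ has width at most $m$, then*
$$\|v_{e(\tilde\delta)}-e(\tilde v_{\tilde\delta})\|\leqslant T\,K_\lambda(\tilde v_{\tilde\delta})+R\,\Gamma(m,\lambda).$$

COROLLARY. *If $\tilde f$ has width at most $m$ and $\tilde\delta^*$ is $\epsilon$-optimal in the second model, $\epsilon\geqslant0$, then*
$$0\leqslant f-v_{e(\tilde\delta^*)}\leqslant2T\,K_\lambda(\tilde f)+2R\,\Gamma(m,\lambda)+\rho T\epsilon.$$

REMARKS. (1) Take the envelope of Lemma 2.1, one level, $m=\infty$ and $\lambda=0$. Then $\Gamma=0$, and we recover Theorems 3.1 and 3.2 of Whitt (1978) and their corollary in full generality.

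(2) The terms $\Gamma_3$ and $\Gamma_4$ come from the usual variance argument and are included for completeness. The contribution lies in $\Gamma_1$ and $\Gamma_2$. Adding errors level by level gives an $\ell_1$ norm, and orthogonality gives an $\ell_2$ norm. At bounded width every finite exponent is available. We show in §5 that $q=\infty$ is not, if $m\geqslant2$.

The proofs use two lemmas. For the first, let $I$ be a set partitioned into levels $I_t$ of at most $m$ points each. For $i\in I_t$, let $\ell_i$ be a lottery on $I_t\cup I_{t+1}\cup\{\bot,\top\}$, and let $\sigma_i$ be a function on this set with values in $[0,\lambda_t]$. Put
$$\ell_i'(j)=\ell_i(j)\exp(\sigma_i(j))/Z_i,\qquad Z_i=\ell_i(\exp\sigma_i)\in[1,\rho].$$
The exit probability of $\ell_i'$ satisfies
$$\ell_i'(\{\bot,\top\})\geqslant(TZ_i)^{-1}\geqslant(\rho T)^{-1}.\tag{3.5}$$
Let $w(i)$ and $w'(i)$ be the probabilities of eventually exiting at $\top$, starting from $i$, in the Markov chains $(\ell_i)$ and $(\ell_i')$.

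LEMMA 3.1. $\|w-w'\|\leqslant\Gamma(m,\lambda)$.

This is proved in §4.

LEMMA 3.2. *Let $\tilde v$ have width at most $m$, and put $B=TK_\lambda(\tilde v)+R\Gamma(m,\lambda)$.*

(a) *If $\tilde F\tilde v\leqslant\tilde v$, then $f\leqslant e(\tilde v)+B$.*

(b) *If $\tilde H_{\tilde\delta}\tilde v\geqslant\tilde v-\epsilon$ with $\epsilon\geqslant0$, then $v_{e(\tilde\delta)}\geqslant e(\tilde v)-B-\rho T\epsilon$.*

PROOF. Write $k=K_\lambda(\tilde v)$. Identify states of $\tilde S$ that have the same level and the same value of $\tilde v$. Let $\pi:\tilde S\to I$ be the quotient map, and write $\tilde v=x\circ\pi$. Each level of $I$ has at most $m$ points. Lotteries are carried to $I\cup\{\bot,\top\}$ by $\pi$.

(a) Form an auxiliary model on $I$. An action at $i$ is a triple $(s,a,\ell)$ with $\pi(p(s))=i$ and $\ell\in\Lambda^+_{sa}$, and its local income is $\ell(u)$. This model satisfies (B), (M) and (C). Let $\bar u$ be its optimal return function. By (2.2), the function $v=\bar u\circ\pi\circ p$ satisfies $Fv\leqslant v$, so $f\leqslant v$. It therefore suffices to bound the return of each auxiliary policy by $x+B$.

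Such a policy supplies lotteries $\ell_i$ and numbers $y_i=\tilde h(p(s),p(a),\tilde v)\leqslant x(i)$. Its return is $\alpha+Rw$. For $i\in I_t$, take $\sigma_i(j)=\lambda_t$ if $x(j)<y_i$, and $\sigma_i(j)=0$ otherwise. By (3.1) and (3.5),
$$\ell_i'(x)-x(i)\leqslant\ell_i'(x)-y_i=\frac{G^+-\rho_tG^-}{Z_i}\leqslant\frac k{Z_i}\leqslant Tk\,\ell_i'(\{\bot,\top\}).\tag{3.6}$$
Let $u=x+Tk$ on $I$, with the values $\alpha$ and $\beta$ at the exits. Then (3.6) says that $\ell_i'(u)\leqslant u(i)$. Iteration gives $\alpha+Rw'\leqslant x+Tk$, and Lemma 3.1 gives $\alpha+Rw\leqslant x+B$.

(b) Use the triples with $a=e(\tilde\delta)(s)$ and $\ell\in\Lambda^-_{sa}$, and let $\underline u$ be the infimum of the auxiliary returns. It is the fixed point of the auxiliary minimization operator. By (2.1) and (2.2), $v_{e(\tilde\delta)}\geqslant\underline u\circ\pi\circ p$. Every auxiliary policy now has $y_i\geqslant x(i)-\epsilon$. Take $\sigma_i(j)=\lambda_t$ if $x(j)>y_i$, and $0$ otherwise. Then
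$$x(i)-\ell_i'(x)\leqslant\epsilon+k/Z_i\leqslant(k+\rho\epsilon)/Z_i.$$
As in (a), $\alpha+Rw'\geqslant x-T(k+\rho\epsilon)$, and Lemma 3.1 applies. ∎

PROOF OF THE THEOREMS AND THE COROLLARY. If $\tilde\delta^*$ is $\epsilon$-optimal, then $\tilde H_{\tilde\delta^*}\tilde f\geqslant\tilde v_{\tilde\delta^*}\geqslant\tilde f-\epsilon$. Lemma 3.2 with $\tilde v=\tilde f$ yields
$$e(\tilde f)-B-\rho T\epsilon\leqslant v_{e(\tilde\delta^*)}\leqslant f\leqslant e(\tilde f)+B.$$
This proves the corollary, and Theorem 3.1 follows as $\epsilon\to0$. For Theorem 3.2, delete all actions except those of $\tilde\delta$ and $e(\tilde\delta)$, and apply Theorem 3.1. The deletion does not increase $K_\lambda$. ∎

**4. Martingales with few values.** For a martingale $Y_0,Y_1,\ldots$ in $[0,1]$, let
$$g_t(y)=E|Y_t-y|-E|Y_{t-1}-y|,\qquad b_t=\max_{0\leqslant y\leqslant1}g_t(y).\tag{4.1}$$
These are increments of the potentials used by Chacon and Walsh (1976). Each $g_t$ is nonnegative, is 2-Lipschitz, and vanishes at $0$ and $1$. With $x=EY_0$, convexity gives
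$$\sum_tg_t(y)\leqslant y+x(1-2y)-|x-y|\leqslant2y(1-y).\tag{4.2}$$
If $\phi$ has an absolutely continuous derivative on $[0,1]$, it differs by an affine function from $\frac12\int_0^1|\cdot-y|\,\phi''(y)\,dy$. Hence
$$E\phi(Y_t)-E\phi(Y_{t-1})=\tfrac12\int_0^1g_t\,\phi''\,dy.\tag{4.3}$$

THEOREM 4.1. *Suppose each $Y_t$ takes at most $m$ values in $(0,1)$, where $1\leqslant m<\infty$. If $1\geqslant\theta_1\geqslant\theta_2\geqslant\cdots>0$, then*
$$\sum_{t\geqslant1}\theta_t^{m-1}\,b_t^{1+\theta_t}\leqslant6(m+1)3^m.$$

The proof follows the cost of approximating $Y_t$ on a grid with $k$ interior points, for each $k\leqslant m$. Movement near the points of one grid is charged to the next coarser grid, at the price of a factor $3/\theta_t$. The cost is a variant of the dual quantization error of Pagès and Wilbertz (2012). Summing a power close to a critical exponent is in the spirit of the $s$-energy of Chazelle (2011).

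A *grid of order $k$* is a vector $z$ with $0=z_0\leqslant z_1\leqslant\cdots\leqslant z_{k+1}=1$. Let $D(u,v)=uv/(u+v)$ for $u,v>0$, and $D(u,v)=0$ otherwise. For $0<\theta\leqslant1$, put
$$d_z(y)=\sum_{i=0}^kD(y-z_i,z_{i+1}-y),\qquad\phi_z=\frac{d_z^{1+\theta}}{1+\theta}.$$
At most one term of the sum is nonzero. The number $d_z(y)$ is at most $1/4$, and at most the distance from $y$ to the grid. Given a random variable $Y$ in $[0,1]$, a grid is *optimal* if it minimizes $Q(z)=E\phi_z(Y)$ among grids of its order. Optimal grids exist by continuity and compactness.

LEMMA 4.1. *If $z$ is optimal of order $k\geqslant1$, there is an optimal grid $x$ of order $k-1$ such that $z_i\leqslant x_i\leqslant z_{i+1}$ for $0\leqslant i\leqslant k$. In particular,*
$$d_x(y)\leqslant z_{i+1}-z_i\quad\text{for }z_i\leqslant y\leqslant z_{i+1}.\tag{4.4}$$

PROOF. We use the lattice argument of Topkis (1978). On the open positive quadrant, $D_u$, $D_v$ and $D_{uv}=2uv/(u+v)^3$ are positive. Thus $D^{1+\theta}$ has a positive mixed derivative there. It is supermodular on the whole plane, since $D$ is continuous and $D(u,v)=D(u^+,v^+)$. Consequently each term $D(y-z_i,z_{i+1}-y)^{1+\theta}$ is submodular in $z$, and
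$$Q(z\vee z')+Q(z\wedge z')\leqslant Q(z)+Q(z')$$
for grids $z'$ of order $k$. As $z$ is optimal, neither $z\vee z'$ nor $z\wedge z'$ costs more than $z'$.

Start with any optimal $x$ of order $k-1$. Repeating an endpoint does not change the cost. Take $z'=(x_0,\ldots,x_k,1)$ and delete the last entry of $z\vee z'$. The result is an optimal grid of order $k-1$, again denoted $x$, with $x_i\geqslant z_i$. Next take $z'=(0,x_0,\ldots,x_k)$ and delete the first entry of $z\wedge z'$. The result is optimal and has entries $x_i\wedge z_{i+1}\in[z_i,z_{i+1}]$. ∎

LEMMA 4.2. *The derivative $\phi_z'$ is absolutely continuous. If (4.4) holds, then almost everywhere*
$$\phi_z''\geqslant\theta\,d_z^{\theta-1}-3\,d_x^{\theta-1}.$$

PROOF. On a cell of $z$ of length $L>0$, the function $d=d_z$ satisfies $d''=-2/L$, $(d')^2=1-4d/L$ and $d\leqslant L/4$. Therefore
$$\phi_z''=\theta d^{\theta-1}-(2+4\theta)d^\theta/L\geqslant\theta d^{\theta-1}-3L^{\theta-1},$$
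because $2+4\theta\leqslant3(1+\theta\log4)\leqslant3\cdot4^\theta$. By (4.4), $L^{\theta-1}\leqslant d_x^{\theta-1}$. Finally, $\phi_z''$ is integrable on each cell, and $\phi_z'=d^\theta d'$ tends to zero at the ends of each cell. ∎

PROOF OF THEOREM 4.1. It suffices to sum over $t\leqslant N$ for an arbitrary $N$. For each $t$, take a grid $z^{t,m}$ of order $m$ that contains all values of $Y_t$. It has cost zero, so it is optimal. Lemma 4.1, applied repeatedly with $Y=Y_t$ and $\theta=\theta_t$, gives optimal grids $z^{t,m-1},\ldots,z^{t,0}$. Define the finite numbers
$$j_k(t)=\int_0^1g_t\,d_{z^{t,k}}^{\,\theta_t-1}\,dy,\qquad J_k=\sum_{t=1}^N\theta_t^k\,j_k(t).$$
The grid of order zero has $d(y)=y(1-y)$, so (4.2) gives $J_0\leqslant2$.

Fix $1\leqslant k\leqslant m-1$. Let $Q_t\in[0,1/4]$ be the optimal cost of order $k$ for $(Y_t,\theta_t)$, and put $Q_0=0$. Let $\phi$ be the function belonging to $z^{t,k}$ and $\theta_t$. Then $E\phi(Y_t)=Q_t$. Also $E\phi(Y_{t-1})\geqslant Q_{t-1}$, since $d^{1+\theta}/(1+\theta)$ does not decrease when $\theta$ decreases. By (4.3) and Lemma 4.2,
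$$\theta_t\,j_k(t)\leqslant3j_{k-1}(t)+2(Q_t-Q_{t-1}).$$
Multiply by $\theta_t^{k-1}$ and sum. These weights are nonincreasing and at most one, so summation by parts gives $\sum_t\theta_t^{k-1}(Q_t-Q_{t-1})\leqslant1/4$. Thus $J_k\leqslant3J_{k-1}+1/2$, and
$$J_{m-1}\leqslant3^{m-1}(J_0+\tfrac14)\leqslant\tfrac34\,3^m.\tag{4.5}$$

It remains to compare $b_t$ with $j_{m-1}(t)$. Suppose $b_t>0$. We have $g_t\geqslant b_t/2$ on a subinterval of $[0,1]$ of length $b_t/2$. One of the at most $m+1$ cells of $z^{t,m}$ meets this subinterval and has length $L\geqslant b_t/(2m+2)$. On that cell $E|Y_t-y|$ is affine, so $g_t$ is concave and nonnegative. Its integral over the cell is therefore at least $Lb_t/4$. By (4.4),
$$j_{m-1}(t)\geqslant L^{\theta_t}\,b_t/4\geqslant\frac{b_t^{1+\theta_t}}{8(m+1)}.$$
Combine this with (4.5). ∎

PROOF OF LEMMA 3.1. For $0\leqslant\tau\leqslant1$, let $\ell_i^\tau$ be the probability proportional to $\ell_i\exp(\tau\sigma_i)$. Let $w_\tau$ be the probability of exiting at $\top$ in this chain, with $w_\tau(\bot)=0$ and $w_\tau(\top)=1$. As in (3.5), the transition operator $P_\tau$ restricted to $I$ has norm at most $1-(\rho T)^{-1}$. The $\sigma_i$ are uniformly bounded, so $P_\tau$, $(1-P_\tau)^{-1}$ and $w_\tau$ are continuously differentiable in norm. We bound the derivative $\dot w(i_0)$ at a fixed $\tau$ and a fixed $i_0\in I_{t_0}$, and drop $\tau$ from the notation.

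Differentiating $w(i)=\ell_i(w)$ gives $\dot w=P\dot w+\xi$, where $\xi(i)$ is the covariance of $\sigma_i$ and $w$ under $\ell_i$. For $i\in I_t$,
$$|\xi(i)|=\big|\ell_i\big((\sigma_i-\lambda_t/2)(w-w(i))\big)\big|\leqslant\tfrac12\lambda_t\,\ell_i(|w-w(i)|).$$
Let $X_n$ be the chain started at $i_0$, and let $\nu(i)$ be its expected number of visits to $i$. Then
$$|\dot w(i_0)|\leqslant\tfrac12\sum_t\lambda_tW_t,\qquad W_t=\sum_{i\in I_t}\nu(i)\,\ell_i(|w-w(i)|).\tag{4.6}$$
The process $w(X_n)$ is a martingale in $[0,1]$, so its expected squared increments sum to at most $1/4$. Also $\sum_i\nu(i)\leqslant\rho T$. The Cauchy–Schwarz inequality gives $\sum_tW_t\leqslant\frac12(\rho T)^{1/2}$, which yields $\Gamma_4$.

Now let $m<\infty$. Let $Y_t$ be the value of $w(X_n)$ at the first time that $X_n$ is outside $I_1\cup\cdots\cup I_t$. This is a martingale by optional sampling. It equals $w(i_0)$ for $t<t_0$. For $t\geqslant t_0$ the stopped chain is in $I_{t+1}$ or at an exit. Hence each $Y_t$ takes at most $m$ values in $(0,1)$. Summing the expected increments of $|w(X_n)-y|$ over the time spent in $I_t$ gives
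$$g_t(y)=\sum_{i\in I_t}\nu(i)\big[\ell_i(|w-y|)-|w(i)-y|\big].$$
Each bracket is nonnegative by Jensen's inequality. Taking $y=w(i)$ shows that each term of $W_t$ is at most $b_t$. Therefore
$$|\dot w(i_0)|\leqslant\tfrac m2\sum_t\lambda_tb_t.\tag{4.7}$$

Since $b_t\leqslant E|Y_t-Y_{t-1}|$, we have $\sum_tb_t^2\leqslant1/4$. This yields $\Gamma_3$.

For $2\leqslant q<\infty$, apply Theorem 4.1 with $\theta_t=1/(q-1)$. It gives $\|b\|_{q/(q-1)}\leqslant6(m+1)3^mq^{m-1}$. Hölder's inequality and $3m(m+1)\leqslant6^m$ yield $\Gamma_2$.

For $\Gamma_1$ we may assume $\sup_t\lambda_t\leqslant1$, since otherwise $\Gamma_1>1$ and $\|w-w'\|\leqslant1$ suffices. We have $b_t=0$ for $t<t_0$. For $t\geqslant t_0$, $b_t$ is at most the probability of visiting $I_t$, which is at most $(1-(\rho T)^{-1})^{t-t_0}$. Hence
$$\sum_tb_t^{1/2}\leqslant2\rho T\leqslant6T.$$
Put $T_t=\min\{t,T\}$ and $\theta_t=(1+m^{-1}\log T_t)^{-1}$. If $b_t<T_t^{-2}$, then $b_t\leqslant t^{-2}+b_t^{1/2}/T$, so these terms sum to at most $8$. If $b_t\geqslant T_t^{-2}$, then $b_t^{\theta_t}\geqslant\exp(-2m)$. Theorem 4.1 now gives
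$$\sum_t\theta_t^{m-1}b_t\leqslant6(m+1)3^m\exp(2m)+8.$$
By (3.3), $\lambda_t\leqslant\Theta\,\theta_t^{m-1}$. Since $18\exp(2)<134$, the right side of (4.7) is at most $(134^m+4m)\Theta\leqslant140^m\Theta$. Integration over $\tau$ completes the proof. ∎

**5. Tightness and a limit theorem.** Let $\mathcal E(m,c,\lambda)$ be the supremum of $\|f-e(\tilde f)\|/R$ over all pairs of models, envelopes and levels as in §2 for which $\tilde f$ has width at most $m$ and $K_\lambda(\tilde f)=0$. It is the worst error that relative discrepancies alone can cause.

THEOREM 5.1. *For every finite $m\geqslant1$, every $c\in[0,1)$ and every nonincreasing nonnegative $\lambda$,*
$$44^{-m}\min\{1,\Theta(m,c,\lambda)\}\leqslant\mathcal E(m,c,\lambda)\leqslant140^m\min\{1,\Theta(m,c,\lambda)\}.$$
*The lower bound holds already for finite Markov reward chains with exits.*

PROOF. The upper bound follows from Theorem 3.1. For the lower bound, fix $t$ and put $N=\min\{t,T\}$ and $L=1+m^{-1}\log N$. We construct a pair with $\alpha=0$, $\beta=1$ and error at least $44^{-m}\min\{1,\lambda_tL^{m-1}\}$.

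Fix an integer $n\geqslant1$. We define *tests* driven by tosses of a coin. A test of depth $k$ has $N_k=(n2^n)^{k-1}$ levels, with at most $k$ states on each, and advances one level per step. It can *fail* (exit at $\bot$) early, but it can *pass* (exit at $\top$) only from its last level.

The test of depth one tosses once and passes on heads. The test of depth $k+1$ consists of $2^n$ successive blocks, each made of $n$ successive copies of the test of depth $k$. When a copy fails, the chain waits for the end of the block in an extra state, one per level. If all $n$ copies in a block pass, the new test fails at once. If this happens in no block, it passes at the end. Each increase of depth transforms the passing probability by
$$\psi(y)=(1-y^n)^{2^n}.$$
Since $\psi(1/4)\geqslant1/2$ and $\psi(1/2)<1/2$, there is a fixed point $x\in(1/4,1/2)$.

Both models have the states of the test of depth $k$ and one action per state, and $p$ is the identity. In both, each move to a state other than an exit is diverted to $\bot$ with probability $1-c$. The local income is the expectation under the resulting lottery. The probability of heads is $x$ in the second model and $x/Z$ in the first, where $Z=x+\rho_t(1-x)$.

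We shall choose $k\leqslant m$ and $N_k\leqslant N$. Because $\lambda$ is nonincreasing, (3.2) holds on every level with $\kappa=1/Z$. Thus $K_\lambda(\tilde f)=0$. The diversions multiply both passing probabilities by $c^{N_k-1}$, which is at least $\exp(-1)$ because $N_k\leqslant T$.

Without diversions, the second model passes with probability $x=\exp(-u_*)$ at every depth. Write $\exp(-u_k)$ for the corresponding probability in the first model. Then
$$u_1-u_*=\log Z\geqslant(1-x)\lambda_t\geqslant\lambda_t/2,\qquad u_{k+1}=\Psi(u_k),$$
where $\Psi(u)=-2^n\log(1-\exp(-nu))$ and $\Psi(u_*)=u_*\geqslant\log2$. The series for the logarithm shows that $\exp(nu)\Psi(u)$ is decreasing. Hence
$$|\Psi(u)-u_*|\geqslant u_*\big(1-\exp(-n|u-u_*|)\big)\geqslant\tfrac25\min\{1,n|u-u_*|\}.$$
By induction, $|u_k-u_*|\geqslant\frac12(2/5)^{k-1}\min\{1,n^{k-1}\lambda_t\}$. Also $|\exp(-u_k)-x|\geqslant\frac18\min\{1,|u_k-u_*|\}$, since $x>1/4$. As $16\exp(1)<44$,
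$$\|f-e(\tilde f)\|\geqslant\tfrac1{44}\,(2/5)^{k-1}\min\{1,n^{k-1}\lambda_t\}.\tag{5.1}$$

If $m=1$ or $N<4^{m-1}$, take $k=n=1$; then $L^{m-1}\leqslant4^{m-1}$. Otherwise take $k=m$ and $n=\lfloor\log N/((m-1)\log4)\rfloor$. Then $N_m\leqslant4^{n(m-1)}\leqslant N$ and $L\leqslant1+(n+1)\log4\leqslant4n$. In both cases the right side of (5.1) is at least $44^{-1}10^{1-m}\min\{1,\lambda_tL^{m-1}\}$. Take the supremum over $t$. ∎

THEOREM 5.2. *Fix a finite $m$, and let $\lambda^1,\lambda^2,\ldots$ be nonincreasing nonnegative sequences. Then $\sup_c\mathcal E(m,c,\lambda^n)\to0$ if and only if*
$$\sup_t\lambda^n_t\,(1+\log t)^{m-1}\to0.$$

PROOF. The quantity $\sup_c\Theta(m,c,\lambda^n)$ lies between $m^{1-m}$ times the displayed supremum and that supremum itself. Apply Theorem 5.1. ∎

REMARK. For $m\geqslant2$, every constant positive sequence $\lambda$, however small, has $\sup_c\mathcal E(m,c,\lambda)\geqslant44^{-m}$. Thus no bound uniform in $c$ can use $\|\lambda\|_\infty$. The order $q^{m-1}$ in $\Gamma_2$ is also best possible for fixed $m$. To see this, let $\lambda_t$ be a small constant for $t\leqslant\exp q$ and zero afterwards.

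**6. A Markov decision model.** Let the cells $S_j=p^{-1}(j)$ form a finite or countable measurable partition of $S$, and let
$$h(s,a,v)=r(s,a)+c\int v\,dP(\cdot\mid s,a),\qquad\tilde h(i,\tilde a,\tilde v)=\tilde r(i,\tilde a)+c\sum_j\tilde v(j)\tilde P(j\mid i,\tilde a).$$
Here $P$ and $\tilde P$ are probabilities, and the upper integral is used for nonmeasurable $v$. Suppose both reward functions take values in $[r_0,r_0+\gamma]$, where $\gamma>0$. Put $K_r=\sup_{s,a}|r(s,a)-\tilde r(p(s),p(a))|$.

THEOREM 6.1. *Suppose $\tilde S$ is divided into levels of at most $m$ states, and each transition of $\tilde P$ raises the level by zero or one. Let $\eta$ be a bounded nonnegative sequence such that, for $p(s)\in\tilde S_t$ and all $a$ and $j$,*
$$\exp(-\eta_t)\,\tilde P(j\mid p(s),p(a))\leqslant P(S_j\mid s,a)\leqslant\exp(\eta_t)\,\tilde P(j\mid p(s),p(a)).$$
*Then*
$$(1-c)\|f-e(\tilde f)\|\leqslant K_r+\gamma\,\Gamma(m,2\eta).$$
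*If $\tilde\delta^*$ is optimal in the second model, then $(1-c)\|f-v_{e(\tilde\delta^*)}\|$ is at most twice this bound.*

PROOF. Replace $r(s,a)$ by $\tilde r(p(s),p(a))$. By (C), this changes each $v_\delta$, and hence $f$, by at most $TK_r$. Take $\alpha=Tr_0$ and $R=T\gamma$. The modified local income is represented by the lottery with
$$\ell(j)=cP(S_j\mid s,a),\qquad\ell(\top)=(1-c)(\tilde r(p(s),p(a))-r_0)/\gamma,$$
and the remaining mass at $\bot$. The lottery of the second model has the same exit probabilities. Thus (3.2) holds with $\lambda_t=2\eta_t$ and $\kappa=\exp(-\eta_t)$, and $K_\lambda(\tilde f)=0$. Apply Theorem 3.1 and the corollary. ∎

REMARKS. (1) Suppose $K_r=0$ and $\eta_t=\eta\leqslant1$ for all $t$, and measure the error as a fraction of $R=T\gamma$. The total variation bounds of Whitt (1978, §6) and Lobel and Parr (2024) give the order $\min\{1,\eta T\}$, and the variance argument gives $\eta\sqrt T$. For two models on the same $n$ states, Chatterjee (2012) gives $\exp(2n\eta)-1$. Theorem 6.1 gives $O(\eta(1+\log T)^{m-1})$ for fixed $m$, however many levels there are.

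(2) If there is a single level of $n$ states, take $\eta_t=0$ for $t\geqslant2$. Then $\Gamma_3$ gives $n\eta_1/2$. This has the form of the bounds of Solan and Chatterjee, with $n$ counting only the states of the smaller model.

**7. Extensions.** (1) The results of §3 hold for undiscounted programs with $N$ stages, with $T$ replaced by $N$. Let the levels be the stages and allow $c=1$. Assume that in both models the local income at stage $t$ depends on $v$ only through stage $t+1$, and at stage $N$ not at all. Assume also that the lotteries from stage $t$ charge only stage $t+1$ and the exits.

The changes in the proofs are as follows. All operators reach their fixed points after $N$ iterations, and $f$ is still the fixed point of $F$ (Denardo 1967, §5), so (2.1) remains valid. All chains exit within $N$ steps. Hence the drifts $k/Z_i\leqslant k$ in (3.6) add up to at most $Nk$, and likewise in Lemma 3.2(b). For the same reason, $1-P_\tau$ is invertible and $\sum_i\nu(i)\leqslant N$. Finally, $T_t=t$ on every stage, so the estimate of $\sum_tb_t^{1/2}$ is not needed.

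For additive rewards, express returns as averages over the remaining stages. The lottery at stage $t$ then exits with probability $1/(N-t+1)$, and $R=\gamma$. With $m$ aggregate states per stage and $\eta_t=\eta$, the proof of Theorem 6.1 bounds the error in the optimal average reward by
$$K_r+2\cdot140^m\gamma\eta\,(1+m^{-1}\log N)^{m-1}.$$

(2) Two questions remain open. We have not determined the order of $\mathcal E$ for general sequences $\lambda$ that are not nonincreasing, although the upper bounds apply to them. Also, the gap between the constants in Theorem 5.1 becomes a power of $T$ when $m$ is proportional to $\log T$. The results of Braverman, Garg and Zamir (2021) on branching programs indicate that the behavior changes in that range.

**References**

[1] Amano, K. (2009). Bounds on the Size of Small Depth Circuits for Approximating Majority. *Proc. ICALP* 59–70.

[2] Azar, M. G., Munos, R. and Kappen, H. J. (2013). Minimax PAC Bounds on the Sample Complexity of Reinforcement Learning with a Generative Model. *Machine Learning* **91** 325–349.

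[3] Bozkurt, B., Mahajan, A., Nayyar, A. and Ouyang, Y. (2024). Model Approximation in MDPs with Unbounded Per-Step Cost. arXiv:2402.08813.

[4] Braverman, M., Garg, S. and Zamir, O. (2021). Tight Space Complexity of the Coin Problem. ECCC Report TR21-083.

[5] Brody, J. and Verbin, E. (2010). The Coin Problem and Pseudorandomness for Branching Programs. *Proc. FOCS* 30–39.

[6] Chacon, R. V. and Walsh, J. B. (1976). One-Dimensional Potential Embedding. *Séminaire de Probabilités X* 19–23.

[7] Chatterjee, K. (2012). Robustness of Structurally Equivalent Concurrent Parity Games. *Proc. FoSSaCS.* arXiv:1107.2009.

[8] Chazelle, B. (2011). The Total $s$-Energy of a Multiagent System. *SIAM J. Control Optim.* **49** 1680–1706.

[9] Cohen, G., Ganor, A. and Raz, R. (2014). Two Sides of the Coin Problem. *Proc. APPROX/RANDOM* 618–629.

[10] Denardo, E. V. (1967). Contraction Mappings in the Theory Underlying Dynamic Programming. *SIAM Rev.* **9** 165–177.

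[11] Li, Y. and Bertsekas, D. (2025). An Error Bound for Aggregation in Approximate Dynamic Programming. arXiv:2507.01324.

[12] Lobel, S. and Parr, R. (2024). An Optimal Tightness Bound for the Simulation Lemma. arXiv:2406.16249.

[13] Mertens, J.-F. and Zamir, S. (1977). The Maximal Variation of a Bounded Martingale. *Israel J. Math.* **27** 252–276.

[14] Newey, W. K. and Powell, J. L. (1987). Asymmetric Least Squares Estimation and Testing. *Econometrica* **55** 819–847.

[15] Pagès, G. and Wilbertz, B. (2012). Intrinsic Stationarity for Vector Quantization: Foundation of Dual Quantization. *SIAM J. Numer. Anal.* **50** 747–780.

[16] Solan, E. (2003). Continuity of the Value of Competitive Markov Decision Processes. *J. Theoret. Probab.* **16** 831–845.

[17] Steinberger, J. (2013). The Distinguishability of Product Distributions by Read-Once Branching Programs. *Proc. IEEE Conf. Computational Complexity* 248–254.

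[18] Topkis, D. M. (1978). Minimizing a Submodular Function on a Lattice. *Operations Res.* **26** 305–321.

[19] Van Roy, B. (2006). Performance Loss Bounds for Approximate Value Iteration with State Aggregation. *Math. Oper. Res.* **31** 234–244.

[20] Whitt, W. (1978). Approximations of Dynamic Programs, I. *Math. Oper. Res.* **3** 231–243.

[21] Zhang, Z., Ji, X. and Du, S. S. (2022). Horizon-Free Reinforcement Learning in Polynomial Time: The Power of Stationary Policies. *Proc. COLT.* arXiv:2203.12922.
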